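\documentclass[oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\UEOPL}{\ensuremath{\mathsf{UEOPL}}}
\newcommand{\UT}{\ensuremath{\mathsf{UEOPL}^{*}}}
\newcommand{\TFNP}{\ensuremath{\mathsf{TFNP}}}
\newcommand{\Lin}{\textnormal{\textsc{Line}}}
\newcommand{\Conv}{\textnormal{\textsc{Convert}}}
\newcommand{\NCPm}{\textnormal{\textsc{NCP-Minor}}}
\newcommand{\NCPp}{\textnormal{\textsc{NCP-Pair}}}
\newcommand{\Prod}{\textnormal{\textsc{Product}}}
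\newcommand{\Chain}{\textnormal{\textsc{Chain}}}

\title{On refutations of a map being a P-function,\\ and why black-box UEOPL is not Turing-closed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gordon and Shu showed that a vector whose sign is reversed by a matrix can be converted in polynomial time into a non-positive principal minor. Hence the complexity of the P-matrix linear complementarity problem does not depend on which of these witnesses is accepted in place of a solution.
We determine what happens for nonlinear maps, given as piecewise linear interpolations of circuits.
Converting a sign-reversing pair of points into a non-positive principal minor of a Jacobian, which is the search problem behind the Gale--Nikaid\^o theorem, is complete for the Turing closure of the class \UEOPL.
So is the complementarity problem with minors as witnesses, while the version with sign-reversing pairs lies in \UEOPL\ itself.
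We then prove that \UEOPL\ is not Turing-closed in the black-box model: $k+1$ parallel calls cannot be simulated by $k$ adaptive calls, and $k+1$ adaptive calls cannot be simulated by $k$ rounds of polynomially many parallel calls.
Relative to an oracle, the choice of witness therefore decides whether the problem belongs to \UEOPL.
\end{abstract}

A square matrix is a P-matrix when its principal minors are all positive. There is a local way to refute this property, by a non-positive minor, and a global way, by a vector $x\neq0$ with $x_i(Mx)_i\le0$ for every $i$. Two different solutions of a linear complementarity problem give a refutation of the global kind.

The distinction matters when a promise problem is made total by accepting a refutation of the promise as an answer. Fearnley, Gordon, Mehta and Savani \cite{FGMS} introduced the class \UEOPL\ for problems whose promise makes the solution unique. It contains the P-matrix linear complementarity problem, the unique sink orientation problem and simple stochastic games, and its defining feature is that it accepts a global refutation, namely two points on different lines. They asked whether the different total versions of the linear complementarity problem are equivalent. Gordon and Shu \cite{GS} proved that they are, by making a lemma of Gale and Nikaid\^o \cite{GN} algorithmic.

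That lemma is the first step of a nonlinear theorem. If the Jacobian of a differentiable map $F$ on a box is everywhere a P-matrix, then there are no points $x\ne y$ with $(x_i-y_i)(F_i(x)-F_i(y))\le0$ for all $i$. Such a map is called a P-function \cite{MR}, and in particular it is injective. So the same two refutations exist for nonlinear maps, and one exists whenever the other does. We ask whether they are still interchangeable, and the answer turns on a basic question about \UEOPL: are several calls to the class more powerful than one?

Our maps interpolate the values of a Boolean circuit on an exponentially large grid, and the dimension is part of the input. Write \UT\ for the closure of \UEOPL\ under polynomial time Turing reductions. We prove the following.
\begin{enumerate}
\item Converting a global refutation into a local one is \UT-complete under many-one reductions, even when the global refutation is a collision $F(x)=F(y)$.
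\item The complementarity problem on a box is in \UEOPL\ if global refutations are accepted, and is \UT-complete if only local ones are.
\item In the black-box model $\UT\neq\UEOPL$. Already two independent instances cannot be solved with one call. More generally, each additional call adds power, and so does each additional round of parallel calls. The lower bounds are exponential.
\end{enumerate}
The first two statements hold in the ordinary model and relative to every oracle. The hard maps are nonlinear, and we make no hardness claim for the linear problem.

Buss and Johnson \cite{BJ} showed that $\mathsf{PLS}$, $\mathsf{PPA}$ and $\mathsf{PPAD}$ are Turing-closed, so $\UT\subseteq\mathsf{PPAD}\cap\mathsf{PLS}$. Black-box failures of closure are known for the pigeonhole classes $\mathsf{PPP}$ \cite{FGPR} and $\mathsf{PWPP}$ \cite{Hub}. The closest lower bounds for \UEOPL\ separate it from the larger class $\mathsf{PPAD}\cap\mathsf{PLS}$. The first is due to G\"o\"os et al.\ \cite{GHJ}, and Fleming et al.\ \cite{ROM} recently distinguished the two classes in the random oracle model. To our knowledge, \UEOPL\ had not been separated from its own Turing closure, and no natural problem was known to be complete for that closure.

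Section~\ref{sec:prelim} contains the definitions. The algorithms are in Section~\ref{sec:upper} and the hardness proof is in Section~\ref{sec:hard}. The lower bounds of Section~\ref{sec:sep} can be read independently of those two sections.

\section{Preliminaries}\label{sec:prelim}
\subsection{Definitions and notation}
We write $[n]=\{1,\dots,n\}$. The submatrix of $M$ with rows $\alpha$ and columns $\beta$ is $M_{\alpha\beta}$, and $M|_\alpha=M_{\alpha\alpha}$. Norms are Euclidean, and $J_G(z)$ is the Jacobian of a smooth map $G$ at $z$.

\begin{definition}[Grid maps]
The cube $[0,N]^n$ is triangulated by the simplices with vertices $g,\ g+e_{\pi(1)},\ \dots,\ g+e_{\pi(1)}+\dots+e_{\pi(n)}$, where $g\in\{0,\dots,N-1\}^n$ and $\pi$ is a permutation. A \emph{grid map} is given by $N$, in binary, and a Boolean circuit computing $F:\{0,\dots,N\}^n\to\Z^n$. We extend $F$ affinely to each simplex $\sigma$ and write $J_\sigma$ for its Jacobian there.
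\end{definition}

Every grid map is continuous, and its affine pieces have integer coefficients. Given a rational point, we can find a simplex containing it, and the corresponding piece, in polynomial time.

\begin{definition}[Complementarity on a box]
Let $B=\prod_i[a_i,b_i]\subseteq[0,N]^n$ be a rational box, possibly with $a_i=b_i$, and let $c$ be a rational vector. A point $z\in B$ \emph{satisfies condition $i$} if one of the following holds:
\begin{equation}\label{eq:cond}
z_i=a_i\text{ and }F_i(z)\ge c_i;\qquad F_i(z)=c_i;\qquad z_i=b_i\text{ and }F_i(z)\le c_i .
\end{equation}
It \emph{solves} $(F,B,c)$ if it satisfies all $n$ conditions.
\end{definition}

\begin{observation}\label{obs:two}
If $z$ and $z'$ both satisfy condition $i$, then $(z_i-z'_i)(F_i(z)-F_i(z'))\le0$. Indeed, $z_i<z'_i$ forces $F_i(z)\ge c_i\ge F_i(z')$.
\end{observation}

\subsection{The two different witnesses}
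We consider two witnesses that a grid map is not a P-function.
\begin{enumerate}[label=(NV\arabic*),leftmargin=*]
\item \emph{Non-positive minor.} A simplex $\sigma$ and a set $\alpha\subseteq[n]$ with $\det(J_\sigma|_\alpha)\le0$.\label{NV1}
\item \emph{Sign-reversing pair.} Points $x\ne y$ with $(x_i-y_i)(F_i(x)-F_i(y))\le0$ for all $i\in[n]$.\label{NV2}
\end{enumerate}
The \emph{support} of a pair is $\{i:x_i\ne y_i\}$. For linear maps we have the following result.

\begin{fact}[Gordon and Shu \cite{GS}]\label{fact:GS}
Given a rational matrix $M$ and a rational $x\neq0$ with $x_i(Mx)_i\le0$ for all $i$, one can find $\alpha$ with $\det(M|_\alpha)\le0$ in polynomial time. Conversely, one can find such an $x$ from such an $\alpha$.
\end{fact}

The second half, applied inside one simplex, converts \ref{NV1} to \ref{NV2} for any grid map. Our subject is the other direction, and its effect on the complementarity problem.
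\begin{itemize}
\item \Conv: given $F$ and a witness \ref{NV2}, find a witness \ref{NV1}.
\item \NCPm: given $(F,B,c)$, find a solution or a witness \ref{NV1}.
\item \NCPp: given $(F,B,c)$, find a solution or a witness \ref{NV2} with both points in $B$.
\end{itemize}
Output points are rational, with bit length bounded by a sufficiently large fixed polynomial. Section~\ref{sec:upper} shows in particular that all three problems are total.

\subsection{UEOPL and its Turing closure}
\begin{definition}[The problem \Lin]
An instance of \emph{size} $m$ is a table of \emph{entries} $X(t,v)\in\{0,1\}^m\cup\{\bot\}$, for $0\le t<2^m$ and $v\in\{0,1\}^m$, given by a circuit. The pair $(t,v)$ is a \emph{node} on \emph{level} $t$. It is \emph{active} if $X(t,v)\ne\bot$, and then its \emph{successor} is $(t+1,X(t,v))$. By convention the entry of the \emph{source} $(0,0^m)$ is never $\bot$, and all nodes on level $2^m$ are inactive. A solution is either a \emph{sink}, meaning an active node with an inactive successor, or a pair of \emph{twins}, meaning two distinct active nodes on one level.
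\end{definition}

This is the problem \textsc{UniqueForwardEOPL+1} of \cite{FGMS}, with the potential written into the node.

\begin{fact}[{\cite[Section 3]{FGMS}}]\label{fact:line}
\Lin\ is \UEOPL-complete under many-one reductions, also relative to any oracle.
\end{fact}

\begin{definition}[The Turing closure]
A \TFNP\ problem is in \UT\ if a polynomial time algorithm solves it with calls to \Lin, whichever valid solutions the calls return.
\end{definition}

Relative to an oracle, all circuits and algorithms may query that oracle. The proofs in Sections~\ref{sec:upper} and~\ref{sec:hard} use circuits only by evaluating them, so they relativize.

\section{Sign-reversing pairs and non-positive minors}\label{sec:upper}
Fix $(F,B,c)$, and let $D$ be a common denominator of $B$ and $c$. Suppose that $z$ satisfies some set of the conditions. Choose a simplex containing $z$, and for each of these conditions choose an alternative in \eqref{eq:cond} that holds at $z$. The points of $B$ in that simplex at which the chosen alternatives hold form a polytope, which we call a \emph{cell} of $z$. Let $\Delta$ be an integer bounding the subdeterminants of the constraint matrices of all cells. We can take $\log\Delta$ polynomial in the size of $F$, independently of $B$ and $c$. By Cramer's rule, each coordinate of a vertex of a cell has denominator $Dh$ for some $h\le\Delta$. Two distinct such numbers differ by at least $1/(D\Delta^2)$.

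A \emph{slice} of $B$ is obtained by fixing one coordinate $z_i$. A solution on the slice is a point of it that satisfies all conditions except possibly $i$. Both algorithms below bisect on $z_i$ over the multiples of $1/D'$, where $D'=2D\Delta^2$, and finish with the next lemma.

\begin{lemma}\label{lem:glue}
Let $z,z'\in B$ satisfy all conditions other than $i$, with $0\le z'_i-z_i\le1/D'$. In polynomial time we can find either
\begin{enumerate}[label=(\alph*)]
\item a sign-reversing pair in $B$ whose support omits $i$, or
\item a point $w$ with $z_i\le w_i\le z'_i$ such that each of the segments $[z,w]$ and $[w,z']$ lies in a simplex and consists of points satisfying all conditions other than $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C$ and $C'$ be cells of $z$ and $z'$ for the conditions other than $i$. Put $t=\min(z'_i,\max_{w\in C}w_i)$. Then $z_i\le t\le z'_i$, and some $w\in C$ has $w_i=t$. If $t<\min_{w'\in C'}w'_i$, then $\max_Cw_i$ and $\min_{C'}w'_i$ are distinct vertex coordinates in $[z_i,z'_i]$, which is impossible. So some $w'\in C'$ has $w'_i=t$ as well. Find $w$ and $w'$ by linear programming. If they differ, Observation~\ref{obs:two} gives (a). If they are equal, convexity gives (b).
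\end{proof}

\subsection{Finding a solution or a sign-reversing pair}
\begin{theorem}\label{thm:pair}
\NCPp\ is in \UEOPL.
\end{theorem}
\begin{proof}
We give a recursive algorithm and use its call stacks as nodes, as Harsha, Mitropolsky and Rosen \cite{HMR} do for downward self-reducible problems.

An invocation of order $i$ receives a box in which the coordinates above $i$ are fixed. For $i=0$ it returns the only point of the box. For $i\geq1$ it recursively finds solutions $z$ and $z'$ on the slices at $a_i$ and $b_i$. If one of them satisfies condition $i$, it is a solution. Otherwise $F_i(z)<c_i<F_i(z')$. We then bisect, solving slices recursively and maintaining $z_i<z'_i$ and $F_i(z)\le c_i\le F_i(z')$, until Lemma~\ref{lem:glue} applies. In case (a) the whole algorithm halts with the pair. In case (b), $F_i$ is affine on each segment, so we can compute a point on one of them with $F_i=c_i$, and this point is a solution. Before returning a solution, we replace it by a vertex of its cell.

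Each level of recursion multiplies the denominator $D$ by $2\Delta^2$. Thus all subproblems and answers have polynomial bit length, and each invocation makes at most $\beta$ recursive calls for some polynomial $\beta$. By repeating calls and ignoring their answers, we arrange that it makes exactly $\beta$. Number the invocations of order $0$ by $t=0,\dots,\beta^n-1$, in order of execution.

On entering invocation $t$, the state of the algorithm is the chronological list of answers already received by the $n$ pending invocations. The number of answers each has received is a base $\beta$ digit of $t$. Encode lists canonically by strings of one length, with the empty list encoded by zeros. Declare $(t,v)$ active if $v$ encodes a list of the right shape in which each answer obeys the length bound and solves the subproblem determined by the preceding answers. The algorithm is correct whichever solutions its calls return. So if we resume it from an active node, then in polynomial time it either reaches an active node on level $t+1$, which we make the successor, or halts with a valid output, in which case we point to an inactive node.

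A sink therefore gives a valid output. Given twins, look at the first answer at which their lists differ. We obtain two distinct solutions of the same subproblem, and they form a sign-reversing pair by Observation~\ref{obs:two}.
\end{proof}

\subsection{Sign-reversing pairs to non-positive minors}
The algorithm of Gordon and Shu repeatedly shrinks the support of a sign-reversing vector. We do the same, but each shrinking step now uses calls to \NCPp.

\begin{theorem}\label{thm:upper}
\Conv\ and \NCPm\ can be solved in polynomial time with calls to \NCPp. In particular, they are in \UT.
\end{theorem}
\begin{proof}
One call to \NCPp\ reduces \NCPm\ to \Conv. So let $x,y$ be a sign-reversing pair. We find either a witness \ref{NV1} or a sign-reversing pair of smaller support. Supports are nonempty, so at most $n$ repetitions are needed.

We first control the bit length. Let $\xi_j\in\{-1,0,1\}$ be the sign of $y_j-x_j$, and fix simplices containing $x$ and $y$. Consider the polytope of pairs $(x',y')$ in these simplices with $x'_j=y'_j$ whenever $\xi_j=0$ and with
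\[
\xi_j(y'_j-x'_j)\ \ge\ 0\ \ge\ \xi_j\bigl(F_j(y')-F_j(x')\bigr)\qquad\text{for all }j .
\]
Replace $(x,y)$ by a vertex that maximizes $\sum_j\xi_j(y'_j-x'_j)$. This is a sign-reversing pair, its support has not grown, and its bit length is polynomial in the size of $F$ alone.

Pick $i$ in the support, and name the points so that $x_i<y_i$. Let $B$ be the smallest box containing them and let $c=F(x)$. Then both $x$ and $y$ solve $(F,B,c)$. Starting from $(z,z')=(x,y)$, we maintain two points that satisfy all conditions other than $i$, with $z_i<z'_i$ and $F_i(z)\ge F_i(z')$. Call \NCPp\ on the middle slice between them. If it returns a pair, that pair has smaller support. If it returns a solution $w$, then $F_i(z)\ge F_i(w)$ or $F_i(w)\ge F_i(z')$, and we continue with $(z,w)$ or $(w,z')$.

After polynomially many calls Lemma~\ref{lem:glue} applies. Case (a) gives a pair of smaller support. In case (b) we get a sign-reversing pair inside a single simplex $\sigma$. It is $(z,z')$ if $w\in\{z,z'\}$, and otherwise it is one of $(z,w)$ and $(w,z')$ along which $F_i$ does not increase. Apply Fact~\ref{fact:GS} to $J_\sigma$ and the difference of the two points.
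\end{proof}

\section{Non-positive minors and sequences of calls}\label{sec:hard}
\begin{theorem}\label{thm:hard}
\Conv\ and \NCPm\ are \UT-complete under many-one reductions. For \Conv\ this holds even if the given points are grid points with $F(x)=F(y)$.
\end{theorem}

Fix a problem in \UT\ and an input to it. In this section, ``polynomial'' refers to the length of this input. By padding, we may assume that the algorithm makes exactly $k\ge1$ calls $X_1,\dots,X_k$, all of the same size $m\ge1$. The instance $X_r$ is computed from the earlier answers $s_1,\dots,s_{r-1}$. It suffices to find a \emph{transcript}, that is, a sequence $s_1,\dots,s_k$ in which each $s_r$ solves $X_r$.

The difficulty is that twins in $X_1$ may be easy to find, and they must not lead to a non-positive minor until the later calls have been answered too. We will arrange that the coordinates for one call are displaced only where the coordinates for all later calls have nearly solved their own equations.

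\subsection{Points to transcripts}
Let $\phi(t)=1-10t^3+15t^4-6t^5$ on $[0,1]$, extended by $1$ to the left and by $0$ to the right. This function is $C^2$, and it is strictly decreasing on $[0,1]$.

Put $\ell=km$ and $n=\ell m+1$. Write a point of $\R^n$ as $z=(u_1,\dots,u_\ell,y)$, with \emph{blocks} $u_p\in\R^m$ and $y\in\R$. Algorithm~\ref{alg:decode} reads the blocks in decreasing order and tries to extract a transcript. It locates a node of $X_r$ by repeatedly halving the range of levels, as in the hardness proof for one-permutation discrete contraction in \cite{FGMS}. Each step that does not fail emits a \emph{weight} in $(0,1]$, which tends to $0$ as the step approaches failure.

\begin{algorithm}[ht]
\caption{The decoder}\label{alg:decode}
\begin{algorithmic}
\For{each \emph{stage} $r=1,\dots,k$}
 \State compute $X_r$ from $s_1,\dots,s_{r-1}$, and set $(t,v)\gets(0,0^m)$
 \For{$j=m,\dots,1$}
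  \State $p\gets(k-r)m+j$ and $\tau_p\gets t+2^{j-1}$
  \State $\delta_p\gets\min\bigl(\{9\}\cup\{100\|u_p-v'\|^2:(\tau_p,v')\text{ is active in }X_r\}\bigr)$
  \State $v_p\gets$ the minimizing $v'$ if $\delta_p<9$, and $0$ otherwise
  \State \textbf{if} $\delta_p<2$: set $(t,v)\gets(\tau_p,v_p)$ and emit $\phi(\delta_p-1)$
  \State \textbf{else if} $\delta_p>3$: call $p$ \emph{far} and emit $1-\phi(\delta_p-3)$
  \State \textbf{else} fail
 \EndFor
 \State $w_r\gets X_r(t,v)$
 \If{$(t+1,w_r)$ is inactive}
  \State let $s_r$ be the sink $(t,v)$ and emit $1$
 \Else
  \State $f\gets$ the last far block read in this stage
  \State \textbf{if} $\delta_f<8$ and $v_f\ne w_r$: let $s_r$ be the twins $(t+1,v_f),(t+1,w_r)$ and emit $\phi(\delta_f-7)$
  \State \textbf{else} fail
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If $\delta_p<9$, then $v_p$ is the coordinatewise rounding of $u_p$. So the minimizer is unique, and the decoder runs in polynomial time. The node $(t,v)$ is always active. If a stage has no far block, then $t+1=2^m$ and we have a sink, so $f$ exists when it is needed. All blocks read after $f$ in its stage advance $t$, and so $\tau_f=t+1$. Hence a successful run produces a transcript. We call the last weight emitted in a stage its \emph{closing weight}.

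\subsection{Transcripts and leading principal minors}
We build two versions of a map $G$, using two choices of functions $\lambda,\mu$ of the last coordinate:
\[
\text{(I)}\quad\lambda=1,\ \ \mu=0;\qquad\qquad
\text{(II)}\quad\lambda(y)=\phi(1-y)\phi(y-2),\ \ \mu(y)=3-3\phi(y-1).
\]
If the decoder reaches block $p$, which belongs to stage $r$, define
\[
\Gamma_p=\lambda(y)\cdot(\text{product of the weights emitted before block }p),\qquad
T_p=w_r+\phi(\delta_p-5)(v_p-w_r).
\]
Here $w_r$ is taken to be $0$ if the decoder fails before computing it. If the decoder does not reach $p$, put $\Gamma_p=0$ and $T_p=0$. Put $\Gamma_{\ell+1}=\Gamma_\ell=\lambda(y)$ and $K=200(\ell+1)$. In increasing order of $p$, define
\begin{align*}
E_p&=K\Bigl(1-\Gamma_p+\sum_{q<p}\|G_q\|^2\Bigr)-2(\ell+1-p)&&(1\le p\le\ell+1),\\
G_p&=u_p-\phi(E_p)\,T_p&&(1\le p\le\ell),\\
G_{\ell+1}&=y-\phi\Bigl(K\sum_{q\le\ell}\|G_q\|^2\Bigr)\mu(y).
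\end{align*}
This gives $G=(G_1,\dots,G_{\ell+1}):\R^n\to\R^n$. The targets $T_p$ are discontinuous, and we must show that their discontinuities are never seen.

\begin{observation}\label{obs:gamma}
The function $\Gamma_p$ depends only on $u_{p+1},\dots,u_\ell,y$. It is $C^2$, with polynomially bounded first and second derivatives.
\end{observation}
\begin{proof}
Record a non-failing step by the branch it takes, together with the name $v'$ of the node it selects, if any. Given the earlier steps, the weight of a branch is one of
\[
\phi(100\|u_q-v'\|^2-1),\qquad1-\phi(\delta_q-3),\qquad1,\qquad\phi(100\|u_f-v'\|^2-7).
\]
Each is a $C^2$ function on all of $\R^n$ with bounded first and second partial derivatives, and it is positive exactly where its branch is taken. So $\Gamma_p$ is $\lambda$ times a finite sum, over the possible runs up to block $p$, of products of such functions. These products are positive on pairwise disjoint open sets. Each is nonnegative, and by continuity its derivatives of order at most two vanish outside the closure of its set. Hence the derivative bounds for a single product hold for the sum.
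\end{proof}

The proof also shows that any initial part of a run that contains no failure is locally constant in $z$.

Since $\Gamma_p\le1$, the inequality $E_p<2$ implies $1-\Gamma_p+\sum_{q<p}\|G_q\|^2<1/100$ with all terms nonnegative. Call a block $q\le\ell$ \emph{settled} at $z$ if $E_q<0$ and $100\|G_q\|^2<1$. The decoder reaches every settled block, and for such a block $G_q=u_q-T_q$.

\begin{lemma}\label{lem:cascade}
The following hold at every point.
\begin{enumerate}[label=(\roman*)]
\item If $p>1$, $E_p<2$ and $\Gamma_{p-1}=\Gamma_p$, then $p-1$ is settled.
\item A settled block emits the weight $1$.
\item If the decoder selects a block $f$ at the end of a stage and $f$ is settled, then the stage ends with closing weight $1$.
\item If the first block read in some stage is settled, then the decoder succeeds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $E_{p-1}\le E_p-2<0$ and $\|G_{p-1}\|^2<1/100$.

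(ii) If $\delta_q>5$, then $q$ is far and has weight $1$. If $\delta_q\le5$, then $T_q=v_q$. So $\delta_q=100\|G_q\|^2<1$, and the weight is again $1$.

(iii) Suppose that $\delta_f\ge6$ or $v_f=w_r$. Then $T_f=w_r$. The node $(\tau_f,w_r)$ is active, so $\delta_f\le100\|G_f\|^2<1$, although $f$ is far. Hence $\delta_f<6$ and $v_f\ne w_r$, and the closing weight is $1$.

(iv) By (i) and (ii), every block of the stage is settled and has weight $1$. By (iii) the closing weight is $1$. By (i) the first block of the next stage, if there is one, is settled. Now use induction.
\end{proof}

\begin{lemma}\label{lem:target}
Let $p\le\ell$ and $E_p(z)<2$. Then $T_p$ is $C^2$ near $z$, with polynomially bounded derivatives of orders one and two. If the decoder fails on $z$, then $T_p$ is constant near $z$.
\end{lemma}
\begin{proof}
Since $\Gamma_p>0$, the run before block $p$ is locally constant. If $\delta_p<5$, then $T_p=v_p$ is constant near $z$.

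Suppose that $\delta_p\ge5$. Then $p$ is far and has weight $1$. By Lemma~\ref{lem:cascade}(i) and (ii), the remaining blocks of its stage $r$ are settled and have weight $1$. So $w_r$ is computed and is locally constant. The formula for $T_p$ now gives the first claim, because $v_p$ is locally constant where $\delta_p<9$ and $\phi(\delta_p-5)$ vanishes where $\delta_p\geq6$.

The same formula shows that $T_p$ is locally constant unless $\delta_p\le6$ and $v_p\ne w_r$. In this last case the stage ends with closing weight $1$: either it finds a sink, or $f=p$, or $f$ is read after $p$ and Lemma~\ref{lem:cascade}(iii) applies. If $r=k$, the decoder has succeeded. Otherwise the first block of stage $r+1$ is settled by (i), and the decoder succeeds by (iv).
\end{proof}

\begin{lemma}\label{lem:G}
The map $G$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is $C^2$, its first and second derivatives are bounded by $2^{\poly}$, and $\|G(z)-z\|\le3\sqrt n$. At rational points it can be approximated in time polynomial in the lengths of the input and the point and in the number of bits of accuracy.
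\item If the decoder fails on $z$, then all leading principal minors of $J_G(z)$ equal $1$.
\item In version (I), the decoder succeeds whenever $\|G(z)\|^2<1/K$.
\item In version (II), $G(0)=G(3e_n)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $G_1,\dots,G_{p-1}$ are $C^2$. Then so is $E_p$, and the open sets $\{E_p>1\}$ and $\{E_p<2\}$ cover $\R^n$. On the first, $G_p=u_p$. On the second, Lemma~\ref{lem:target} applies, and $\|G_q\|<1$ for $q<p$. So $G_p$ is $C^2$. If $\beta_p,\beta'_p\ge1$ bound the first and second partial derivatives of $G_1,\dots,G_p$, the chain rule lets us take
\[
\beta_p=\kappa\beta_{p-1},\qquad\beta'_p=\kappa(\beta'_{p-1}+\beta_{p-1}^2)
\]
for a polynomial $\kappa$. The same estimates hold for $G_{\ell+1}$, and they give bounds $\kappa^{O(\ell)}$. The bound on $G(z)-z$ holds because $T_p\in[0,1]^m$ and $0\le\mu\le3$. At a rational point, $\Gamma_p$ and $T_p$ can be computed exactly. The formula for $G_p$ is Lipschitz in $G_1,\dots,G_{p-1}$ with a polynomial constant, so polynomially many extra bits absorb all rounding errors.

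(b) Let the decoder fail on $z$. For $p\le\ell$, either $E_p\ge2$ and $dG_p=du_p$, or Lemma~\ref{lem:target} gives
\[
dG_p+2K\phi'(E_p)\,T_p\sum_{q<p}G_q^{\top}dG_q=du_p+K\phi'(E_p)\,T_p\,d\Gamma_p .
\]
Here $d\Gamma_p$ involves only $du_{p+1},\dots,du_\ell,dy$. For the last coordinate we claim that $\phi(K\sum_{q\le\ell}\|G_q\|^2)\mu'(y)=0$. Otherwise $1<y<2$, so $\lambda(y)=1$ and $E_{\ell+1}<1$, and the decoder succeeds by Lemma~\ref{lem:cascade}(i) and (iv). Thus $dG_{\ell+1}$ equals $dy$ plus a combination of the coordinates of $dG_1,\dots,dG_\ell$. Together these identities say that $LJ_G(z)=U$, where $L$ is lower triangular, $U$ is upper triangular, and both have unit diagonal. The leading principal minors of $L^{-1}U$ equal $1$.

(c) Here $E_{\ell+1}<1$, and Lemma~\ref{lem:cascade}(i) and (iv) apply again.

(d) For $y\in\{0,3\}$ we have $\lambda(y)=0$ and $\mu(y)=y$. So $E_p\ge K-2\ell>1$ and $G_p=u_p=0$ for $p\le\ell$, and then $G_{\ell+1}=y-\mu(y)=0$.
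\end{proof}

\subsection{Leading principal minors to all principal minors}
One change of variables, chosen in advance, makes every principal minor inherit its sign from a leading one. Graded scalings of this kind go back to Fisher and Fuller \cite{FF}, who used them to stabilize matrices.

\begin{lemma}\label{lem:congruence}
Let $W\ge1$ be an integer, let $1/\varepsilon=2\cdot4^n(n!)^3n^{2n^2}W^n$, and let $Q$ be the invertible $n\times n$ matrix $Q_{ij}=(\varepsilon j)^{i-1}$. Suppose that the entries of $A\in\R^{n\times n}$ are at most $W$ in absolute value and its leading principal minors equal $1$. Then all principal minors of $Q^\top AQ$ are at least $\varepsilon^{n^2}/2$.
\end{lemma}
\begin{proof}
Let $V_{ij}=j^{i-1}$ and $w(I)=\sum_{i\in I}(i-1)$. For $|\alpha|=h$, the Cauchy--Binet formula gives
\[
\det\bigl((Q^\top AQ)|_\alpha\bigr)=\sum_{|I|=|I'|=h}\varepsilon^{w(I)+w(I')}\det(V_{I\alpha})\det(A_{II'})\det(V_{I'\alpha}).
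\]
The exponent takes its least value $h(h-1)$ only at $I=I'=[h]$. The coefficient of that term is the square of a nonzero integer Vandermonde determinant, so it is at least $1$. There are at most $4^n$ other terms. Each has an extra factor $\varepsilon$ and a coefficient of absolute value at most $(n!\,n^{n^2})^2\,n!\,W^n$. So the sum is at least $\varepsilon^{h(h-1)}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership is Theorem~\ref{thm:upper}. For hardness, let $W=2^{\poly}$ bound the entries of $J_G$, and put $H(x)=Q^\top G(Qx)$. By Lemmas~\ref{lem:G}(b) and~\ref{lem:congruence}, all principal minors of $J_H(x)$ are at least $\varepsilon^{n^2}/2$ unless the decoder succeeds on $Qx$.

We sample $H$ on a grid. Choose an integer $R>(3\sqrt n+1)\|Q^{-1}\|$ of polynomial bit length. Let $1/\eta$ be a positive integer with $Q^{-1}(3e_n)\in\eta\Z^n$. Put $N=2R/\eta$ and $x(g)=\eta g-(R,\dots,R)$. At each grid point $g$, let $F(g)$ be an integer vector within $1$ of $\eta^{-2}H(x(g))$ in every coordinate, computed using Lemma~\ref{lem:G}(a). The $j$th column of $J_\sigma$ is $F(g'+e_j)-F(g')$ for a vertex $g'$ of $\sigma$. So by Taylor's theorem there is $\Lambda=2^{\poly}$, independent of $\eta$, such that
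\[
\|\eta J_\sigma-J_H(x(g))\|\le\Lambda\eta,\qquad\|\eta^2F(g)-H(x(g))\|\le\Lambda\eta\qquad\text{for all }\sigma\text{ and all }g\in\sigma .
\]
We take $\eta=2^{-\poly}$ small enough for the estimates below. By the first inequality, if $J_\sigma$ has a non-positive principal minor, then the decoder succeeds on $Qx(g)$ for any vertex $g$ of $\sigma$. So in both versions, every witness \ref{NV1} gives a transcript.

For \Conv, use version (II). The points $0$ and $Q^{-1}(3e_n)$ are distinct zeros of $H$, and both have the form $x(g)$ for grid points $g$. We may set $F=0$ at these two grid points, and we supply them as the pair.

For \NCPm, use version (I) with $B=[0,N]^n$ and $c=0$. It remains to decode a solution $g$. Put $x=x(g)$ and $z=Qx$. Condition $i$ implies $x_iF_i(g)\le0$. Hence
\[
\|z\|^2-3\sqrt n\,\|z\|\ \le\ z^\top G(z)\ =\ x^\top H(x)\ \le\ \sqrt n\,R\Lambda\eta\ \le\ 1 .
\]
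So $\|z\|\le3\sqrt n+1$ and $\|x\|<R$. Thus $g$ is in the interior of $B$, and $F(g)=0$. It follows that $\|G(z)\|\le\|Q^{-1}\|\Lambda\eta<K^{-1/2}$, and the decoder succeeds on $z$ by Lemma~\ref{lem:G}(c).
\end{proof}

\begin{corollary}
\Conv\ can be solved in polynomial time if and only if every problem in \UEOPL\ can. \NCPm\ is in \UEOPL\ if and only if \UEOPL\ is closed under Turing reductions.
\end{corollary}

\section{One call and many calls}\label{sec:sep}
We now work in the black-box model. The input is a family of \Lin\ instances of size $m$, and a \emph{query} reads one entry. A \emph{call of cost $d$} is a \Lin\ instance of size at most $d$ in which each entry is computed from the input by a decision tree of depth at most $d$. An \emph{algorithm of cost $d$} is deterministic and makes at most $d$ queries and at most $d$ such calls. Its computation is otherwise unlimited. It must be correct whichever solutions the calls return. A \emph{round} is a batch of calls that are all submitted before any of them is answered.

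\begin{definition}[Products and chains]
In $\Prod_k$ we are given instances $X_0,\dots,X_k$ and must solve all of them.

In $\Chain_k$ we are given an instance $X_h$ for every sequence $h$ of at most $k$ \emph{candidates}, where a candidate is a node or a pair of distinct nodes on one level. We must find $s_0,\dots,s_k$ such that $s_j$ solves $X_{(s_0,\dots,s_{j-1})}$ for each $j$.

In both problems the instances fall into \emph{groups} $0,\dots,k$. Group $j$ consists of $X_j$ in the first problem, and of all $X_h$ with $h$ of length $j$ in the second.
\end{definition}

The first problem is solved by $k+1$ parallel calls, and the second by $k+1$ adaptive calls. The second is modelled on the nested collision problem of Hub\'a\v{c}ek \cite{Hub}.

\begin{theorem}\label{thm:sep}
Let $1\le k\le d\le\frac12\,2^{m/7}$. On instances of size $m$, no algorithm of cost $d$
\begin{enumerate}[label=(\alph*)]
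\item solves $\Prod_k$ with at most $k$ calls, or
\item solves $\Chain_k$ with at most $k$ rounds of calls.
\end{enumerate}
\end{theorem}

\subsection{Answering a query}
An instance is a \emph{path} if it has exactly one active node $(t,v_t)$ on each level $t<2^m$, each of these but the last points to the next, and the last has entry $0^m$. The only solution of a path is its last node.

\begin{definition}[Positions]
A \emph{position of age $a$} is a partial assignment $\rho$ to the input in which each instance is dead or live. A \emph{dead} instance is fully assigned. In a \emph{live} instance, all entries on levels below $a$ are assigned, at most $a$ other entries are assigned and they all equal $\bot$, and the assignment extends to a path.
\end{definition}

In a live instance, $\rho$ determines $v_0,\dots,v_a$. The paths extending $\rho$ are obtained by choosing each later $v_t$ freely among the at least $2^m-a$ names whose entries on level $t$ are unassigned.

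\begin{observation}\label{obs:query}
Let $\rho$ have age $a<2^m-2$. We can assign any given entry by extending $\rho$ to a position of age $a+1$ with the same live instances. With two such steps, we can ensure that a given candidate is not a solution of a given live instance, as witnessed by at most two assigned entries.
\end{observation}
\begin{proof}
If the entry is unassigned and above level $a$, set it to $\bot$. Then assign level $a$ of each live instance according to a path that extends it. For the second claim, assign in this way the at most two entries that decide whether the candidate is a solution. They agree with a path, and the entry of its last node is still unassigned. So the candidate is not a solution.
\end{proof}

\subsection{Answering a call}
A \emph{certificate} for a call is the partial assignment, of at most $2d$ entries, that is read when some solution of the call is verified. That solution is valid on every input containing the certificate. The main lemma says that any call can be answered at the expense of a single group.

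\begin{lemma}\label{lem:call}
Let $q=3d^3$, and let $\rho$ be a position of age $a$ with $a+(k+2)q<2^m$. For every call of cost $d$ there are a group $g$, a certificate $C$ consistent with $\rho$, and a position $\rho'\supseteq\rho$ of age $a+q$ with the same live instances, such that $\rho'$ contains the part of $C$ outside group $g$.
\end{lemma}

Evaluating an unambiguous level by a shallow decision tree and bisecting on the levels is an idea from the separation in \cite{GHJ}. In our setting the levels are not unambiguous, so we run a separate search for each group, under a different hypothesis each time, and show that the searches agree.

\begin{proof}
Call an entry of an input \emph{heavy} if it belongs to a live instance, lies on a level $t\ge a+q$, and is not $\bot$. It suffices to find
\begin{itemize}
\item[$(*)$] a group $g$, an input $x\supseteq\rho$ in which all live instances outside $g$ are paths, and a certificate $C\subseteq x$ with no heavy entry outside $g$.
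\end{itemize}
Given these, define $\rho'$ outside $g$ by adding to $\rho$ the entries of $C$ and the levels of $x$ below $a+q$. Inside $g$, assign those levels according to any paths extending $\rho$. Since $2d\le q$, this is a position of age $a+q$. So suppose that $(*)$ is impossible.

\emph{The players.} Let $x\supseteq\rho$ be an input in which all live instances are paths. For each group $g$ we introduce a player, who is told $x$ outside $g$ and may query entries in $g$. A node of the call is \emph{$g$-light} if it is active and its decision tree reads no heavy entry outside $g$. However we complete $\rho$ inside $g$, by paths or not, each level has at most one $g$-light node. Otherwise two such nodes would be twins satisfying $(*)$.

It follows that player $g$ can find the $g$-light node on a given level, or learn that there is none, with $d^2$ queries. The argument is the classical one of \cite{BI}. Consider the leaves, in the trees of this level, that are consistent with $\rho$ and with $x$ outside $g$ and that make their node $g$-light. Each prescribes at most $d$ entries in $g$. Any two of them conflict on an entry in $g$: this is automatic for leaves of one tree, and follows from uniqueness for leaves of different trees. The player repeatedly picks a leaf that is not yet contradicted and queries all of its entries in $g$, stopping if the leaf is confirmed. Each attempt queries a new entry of every other surviving leaf. After $d$ attempts, each leaf is therefore confirmed or contradicted. Note that if a node is found, the player has queried all entries in $g$ that its tree reads.

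Each player now proceeds as follows. First evaluate the tree of the source. Then bisect between level $0$ and the last level of the call, which has no active node. Keep a known active node at the lower end and a level with no $g$-light node at the upper end. When the ends are adjacent, evaluate the tree of the successor of the lower node, unless that successor is on the last level. This takes at most $d+d\cdot d^2+d\le q$ queries.

\emph{On some input, no player queries a heavy entry.} Choose the live instances of $x$ independently and uniformly among the paths extending $\rho$. Fix $g$ and condition on $x$ outside $g$. At the start, each live path in $g$ is known up to level $a$. Call a query \emph{lucky} if it hits a node of a path beyond the part that is known. Until the first lucky query, each query lengthens a known part by at most one level, and each later $v_t$ is conditionally uniform on at least $2^m-a-q$ names. So a heavy entry is queried only if some query is lucky, which has probability at most $q/(2^m-a-q)<1/(k+1)$. By the union bound, we can fix $x$ on which no player queries a heavy entry.

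\emph{The contradiction.} Suppose that player $g$ finds a $g$-light node on some level. Its tree reads no heavy entry outside $g$ by definition, and none inside $g$ by the choice of $x$. So the node is $g'$-light for every group $g'$, and every player who examines this level finds it. Hence all players carry out the same bisection. They end with the same active node $(t,v)$, and level $t+1$ has no $g$-light node for any $g$.

The trees of the source and of the successor of $(t,v)$ are evaluated by all players, so they too read no heavy entry. If the successor were active, it would be $g$-light on level $t+1$. Therefore it is inactive, and $(t,v)$ is a sink whose certificate has no heavy entry. This is a case of $(*)$.
\end{proof}

In the situation of the lemma, to \emph{kill} an instance in group $g$ is to replace $\rho'$ on that instance by a full assignment extending $\rho\cup C$. If we kill the live instances in $g$ that $C$ touches, of which there are at most $2d$, we obtain a position containing both $\rho$ and $C$.

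\subsection{Many calls do not reduce to fewer calls}
\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We act as an adversary. We start from the empty position and answer queries by Observation~\ref{obs:query}. In either part we will use Lemma~\ref{lem:call} at most $7d^4$ times, each time followed by at most $4d$ queries of our own, and we will make two more queries at the end. The age thus stays below $7d^4(3d^3+4d)+d+3\le53d^7$. Since $(k+2)q\le9d^4$ and $2^m\ge128d^7$, the observation and the lemma always apply.

(a) Answer each call by Lemma~\ref{lem:call}, and kill the one instance in group $g$. After $k$ calls some instance is still live. When the algorithm halts, use Observation~\ref{obs:query} to refute its output for that instance. On any completion of the final position, all our answers are valid and the output is wrong.

(b) Say that $X_h$, with $h=(s_0,\dots,s_{j-1})$, is \emph{excluded} if assigned entries show that some $s_i$ fails to solve $X_{(s_0,\dots,s_{i-1})}$. Number the rounds $0,\dots,k-1$, allowing empty rounds. Before round $j$ we maintain the following invariant: all instances in groups below $j$ are dead, and every dead instance in a group $g\ge j$ is excluded. In round $j$ we give up group $j$, and we must do so in one way that serves all calls of the round.

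Take the calls of the round one at a time. Apply Lemma~\ref{lem:call} to the current call up to $7d^3$ times. In each application, let $\rho$ be the current position and proceed as follows.
\begin{itemize}
\item Suppose that $g\ne j$. Pass to $\rho'$ and kill the live instances in $g$ that $C$ touches. Each has the form $X_{(h,s)}$ with $X_h$ in group $g-1\ge j$. If $X_h$ is dead, then it is excluded, and hence so is $X_{(h,s)}$. If $X_h$ is live, exclude $X_{(h,s)}$ by refuting $s$ with Observation~\ref{obs:query}. Declare the entries of $C$ and of these refutations \emph{protected}. There are at most $6d$ of them. The call is now \emph{closed}, with the answer certified by $C$, and we go on to the next call.
\item Suppose that $g=j$. Record $C$ as an \emph{option} for the call. Its \emph{petal} is the set of its entries in group $j$ that $\rho$ leaves unassigned. Pass to $\rho'$, and assign every entry of the petal by Observation~\ref{obs:query}, without regard to its value in $C$.
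\end{itemize}
During this process the position only grows, and the invariant is preserved. Each petal is unassigned just before it is created and fully assigned afterwards. So the petals are pairwise disjoint, and they avoid all entries assigned before the round. Each option agrees with the final position outside its petal.

Every call that was not closed has $7d^3$ options. Choose one for each such call, independently and uniformly. Fix one of these calls and condition on the other choices. The protected entries and the entries of the other chosen options number at most $6d^2$. By disjointness, the chosen petal meets them with probability at most $6d^2/7d^3$. There are at most $d$ calls, so for some choice no chosen petal meets a protected entry or another chosen option.

Overwrite each chosen petal with the values in its option, and complete group $j$ arbitrarily. The result contains a certificate for every call of the round, and we answer accordingly. All earlier answers and all exclusions remain valid. Only group $j$ was altered, and it is now dead. So we have a position that satisfies the invariant for $j+1$.

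After the last round, let the algorithm output $(h,s_k)$. The instance $X_h$ is in group $k$. If it is dead, then it is excluded. If it is live, we refute $s_k$ by Observation~\ref{obs:query}. In both cases the output is wrong on every completion.
\end{proof}

\begin{corollary}
There is an oracle relative to which the following hold.
\begin{enumerate}[label=(\alph*)]
\item For each fixed $k\geq1$, some \TFNP\ problem can be solved in polynomial time with $k+1$ parallel calls to \UEOPL, but not with $k$ adaptive calls. In particular $\UEOPL\ne\UT$.
\item Neither \Conv\ nor \NCPm\ can be solved in polynomial time with a constant number of rounds of calls to \UEOPL.
\item \NCPp\ is in \UEOPL\ and \NCPm\ is not. The two problems are Turing equivalent but not many-one equivalent.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the standard diagonalization \cite{BCEIP}. Reserve disjoint finite parts of the oracle for the inputs of $\Prod_k$ and $\Chain_k$, one for each problem, each $k$ and each size $m$. On input $1^m$, the task is to solve the instance stored in the corresponding part. For every oracle and every fixed $k$, these are \TFNP\ problems in \UT.

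Enumerate all pairs consisting of such a problem and a clocked polynomial time algorithm that makes $k$ calls to \Lin\ (for $\Prod_k$) or $k$ rounds of calls (for $\Chain_k$). For each pair, choose a large $m$ whose part of the oracle is untouched, and treat undecided bits outside that part as $0$. The algorithm becomes a black-box algorithm of cost $\poly(m)$. By Theorem~\ref{thm:sep}, it errs for some setting of the part and some valid answers. Fix this setting, together with the finitely many other bits on which the run and the validity of the answers depend.

With Fact~\ref{fact:line} this proves (a), and it shows that $\Chain_k$ needs more than $k$ rounds. By Theorem~\ref{thm:hard}, every $\Chain_k$ many-one reduces to \Conv\ and to \NCPm, which gives (b). Part (c) follows from (b), Theorems~\ref{thm:pair} and~\ref{thm:upper}, and the reduction of \NCPp\ to \NCPm\ given by Theorem~\ref{thm:hard}.
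\end{proof}

\end{document}
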